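# A critical dimension for the number of global minima in a Neumann problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ricceri showed that a large class of integral functionals on $W^{1,p}(\Omega)$, $\Omega\subset\mathbf R^n$, acquire two global minima when a suitable weighted term is added. We ask whether more can be obtained for the energy of the Neumann problem for $-\Delta_pu=\alpha(x)|u|^{p-1}-\ell(|u|)|u|^{p-2}u$, where $\ell$ is continuous, strictly increasing and unbounded. The answer involves a critical dimension $n_p$, with $n_2=2+\sqrt2$. If $n<n_p$, $\ell(0)\ge-1$ and $\ell$ increases slowly enough, no bounded weight $\alpha$ produces more than two global minima. If $n\ge n_p$, or if $\ell(s)$ is not $O((\log\log s)^p)$, suitable smooth weights produce arbitrarily many.

**Keywords:** global minimum; multiplicity; critical dimension; Hardy potential; Neumann problem.

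**Mathematics Subject Classification (2020):** 35J92; 35J20; 35B33; 49J45.

## 1. Statements of the main results

Theorem 1.2 of Ricceri's paper [10] provides, in any convex dense subset of $L^\infty(\Omega)$, a weight $\alpha$ for which a functional
$$u\to\int_\Omega\varphi(x,u,\nabla u)\,dx+\int_\Omega\alpha(x)\psi(u)\,dx$$
has at least two global minima. Here $\psi$ is strictly monotone, and $\varphi$ satisfies coercivity and non-quasi-convexity assumptions. Can a better choice of the weight give a third one? We study this question in a case where two looks like the exact number.

Throughout, $p>1$ and $\Omega$ is a smooth bounded domain of $\mathbf R^n$. Let $\mathcal L$ be the class of all continuous, strictly increasing and unbounded functions $\ell:[0,+\infty[\to\mathbf R$. For $\ell\in\mathcal L$ and $\alpha\in L^\infty(\Omega)$, put $F(\xi)=\int_0^{|\xi|}t^{p-1}\ell(t)\,dt$ and define $J_\alpha:W^{1,p}(\Omega)\to]-\infty,+\infty]$ by
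$$J_\alpha(u)=\frac1p\int_\Omega|\nabla u|^pdx+\int_\Omega F(u)\,dx-\frac1p\int_\Omega\alpha(x)|u|^{p-1}u\,dx .$$
This is the energy of the problem
$$-\Delta_pu=\alpha(x)|u|^{p-1}-\ell(|u|)|u|^{p-2}u\ \text{ in }\Omega,\qquad \frac{\partial u}{\partial\nu}=0\ \text{ on }\partial\Omega, \tag{P}$$
which has the form considered in Theorem 4.1 of [10]. Theorem 1.2 of [10] applies to $J_\alpha$ whenever $\ell(0)<0$.

For functions of one sign, (P) is a logistic problem. By the convexity argument behind the uniqueness theorems of [3] and [5], $J_\alpha$ has at most one non-negative and at most one non-positive global minimum. So the issue is whether global minima can change sign.

Let $\gamma_p\in]0,1[$ be the root of $\gamma^p+p\gamma=p-1$, and set
$$n_p=\frac p{1-\gamma_p}.$$
Then $p<n_p<p^2$ and $n_2=2+\sqrt2$. For $c>0$, consider the inequality
$$\ell(2s)-\ell(s)\le\exp\left(-c\,(1+|\ell(s)|)^{1/p}\right). \tag{$S_c$}$$

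THEOREM 1.1. - *Assume that $n<n_p$. Then there is $c_*>0$, depending only on $\Omega$ and $p$, with the following property. If $\ell\in\mathcal L$, $\ell(0)\ge-1$ and $(S_{c_*})$ holds for all $s>0$, then, for every $\alpha\in L^\infty(\Omega)$, the functional $J_\alpha$ has at most two global minima, and none of them changes sign.*

THEOREM 1.2. - *Let $\ell\in\mathcal L$. Assume that at least one of the following conditions holds:*

*(i) $n\ge n_p$;*

*(ii) there is no $c>0$ such that $(S_c)$ holds for all large $s$.*

*Let $Y$ be either a convex dense subset of $L^\infty(\Omega)$ or the space $C_0^\infty(\Omega)$. Then, for every $k\in\mathbf N$, there exists $\alpha\in Y$ such that $J_\alpha$ has at least $k$ sign-changing global minima.*

Theorem 1.1 covers $\ell(s)=\epsilon((\log\log(e+s))^p-1)$ for small $\epsilon>0$ (Corollary 3.1), while (ii) holds as soon as $\ell(s)$ is not $O((\log\log s)^p)$ (Remark 3.1). Hence both the dimension and the order of growth are sharp. For $n<n_p$, we leave undecided those $\ell$ which satisfy some $(S_c)$ near infinity without meeting the assumptions of Theorem 1.1.

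The number $n_p$ arises as follows. A weight that repels the positive part of $u$ attracts the negative part. To confine the positive part near a point, we use a repulsive weight of size $|x|^{-p}$, strong enough to impose the borderline $L^p$ decay $|x|^{-n/p}$. The required strength is at most the Hardy constant exactly when $n\ge n_p$.

The minimax results of [9]-[12] give two global minima and no upper bound. Bounds on the number of solutions that are uniform in the datum are known for cubic equations with additive forcing [13]. Weights with many bumps are a known source of many solutions [2], but those solutions are not global minima. We are not aware of an earlier result in which the dimension decides whether the number of global minima can stay bounded.

## 2. Tools for proving the main results

Statements labelled by a letter are known. From now on, $dx$ is normalized so that $\Omega$ has measure $1$, which does not affect the minima. The measure $|\cdot|$ and the norms $\|\cdot\|_q$ refer to this normalization.

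THEOREM 2.A (Lebesgue's covering theorem, [6], Chapter IV). - *If $[0,1]^k$ is covered by finitely many closed sets, none of which meets two opposite faces, then $k+1$ of them have a common point.*

The next statement contains standard forms of the Hölder estimate, the Harnack inequality and the weak Harnack inequality.

THEOREM 2.B ([14], [15]). - *Let $G$ be a bounded domain, $T\subset G$ a compact set and $z\in W^{1,p}(G)\cap L^\infty(G)$.*

*(a) If $\Delta_pz\in L^\infty(G)$, then $z$ is continuous, with a Hölder bound on $T$ depending only on $p,G,T$ and on bounds for $\|z\|_\infty$ and $\|\Delta_pz\|_\infty$.*

*(b) If $z\ge0$ and $\Delta_pz=bz^{p-1}$ with $b\in L^\infty(G)$, then either $z>0$ in $G$ or $z\equiv0$.*

*(c) If $z\ge0$ is continuous, $\Delta_pz\le0$, and $z\ge a$ on a set of measure at least $|G|/2$, then $z\ge c_Ha$ on $T$, where $c_H>0$ depends only on $p,G,T$.*

PROPOSITION 2.A (Picone's inequality, [1]). - *If $\phi\in C^1(\overline\Omega)$ is positive and $0\le w\in W^{1,p}(\Omega)$, then*
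$$|\nabla w|^p\ge|\nabla\phi|^{p-2}\nabla\phi\cdot\nabla(w^p/\phi^{p-1})\quad\text{a.e. in }\Omega .$$

Fix $\ell\in\mathcal L$ and put $\ell_0=|\ell(0)|$. For $w\ge0$ and $U\subseteq\Omega$, set
$$E_\alpha(w,U)=\int_U\Big(\frac1p|\nabla w|^p+F(w)-\frac\alpha pw^p\Big)dx,\qquad E_\alpha(w)=E_\alpha(w,\Omega).$$
Writing $\vee,\wedge$ for maximum and minimum, we have
$$J_\alpha(u)=E_\alpha(u^+)+E_{-\alpha}(u^-)=J_{-\alpha}(-u), \tag{2.1}$$
$$E_\alpha(w\vee w',U)+E_\alpha(w\wedge w',U)=E_\alpha(w,U)+E_\alpha(w',U). \tag{2.2}$$
Moreover,
$$\text{if }\alpha\le-\ell_0\text{ in }U,\text{ then }E_\alpha(w,U)>0\text{ unless }w=0\text{ a.e. in }U. \tag{2.3}$$

For $a,b\ge0$, let $\Gamma(a,b)=\int_a^bt^{p-1}(\ell(b)-\ell(t))\,dt$. This quantity is positive for $a\ne b$ and decreasing in $a\in[0,b]$, and
$$F(a)-\frac{\ell(b)}pa^p=\Gamma(a,b)-\Gamma(0,b). \tag{2.4}$$

By a *profile* we mean a positive $\phi\in C^1(\overline\Omega)$ such that $|\nabla\phi|^{p-2}\nabla\phi$ is Lipschitzian and compactly supported in $\Omega$. We associate with it the bounded functions
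$$W_\phi=\frac{\Delta_p\phi}{\phi^{p-1}},\qquad V_\phi=\ell(\phi)-W_\phi .$$
Let $U\subseteq\Omega$ be open, with $U\cap\operatorname{supp}\nabla\phi$ compact. Integrating Picone's inequality, we get
$$\int_U(|\nabla w|^p+W_\phi w^p)\,dx\ge0, \tag{2.5}$$
with equality for $w=\phi$. Together with (2.4), this gives
$$E_\alpha(w,U)-E_\alpha(\phi,U)\ge\int_U\Gamma(w,\phi)\,dx+\frac1p\int_U(V_\phi-\alpha)(w^p-\phi^p)\,dx. \tag{2.6}$$

PROPOSITION 2.1. - *Let $\phi$ be a profile and $u$ a global minimum of $J_\alpha$. If $\alpha\le V_\phi$, then $u\le\phi$. If $-\alpha\le V_\phi$, then $u\ge-\phi$.*

PROOF. Comparing $u$ with $u\wedge\phi$, we obtain $E_\alpha(u^+)\le E_\alpha(u^+\wedge\phi)$. Hence $E_\alpha(u^+\vee\phi)\le E_\alpha(\phi)$ by (2.2). If $\alpha\le V_\phi$, then (2.6) forces $\Gamma(u^+\vee\phi,\phi)=0$ a.e., that is, $u\le\phi$. The second assertion follows from (2.1). △

PROPOSITION 2.2. - *The functional $J_\alpha$ has global minima, and they are bounded continuous weak solutions of (P). If $\{\alpha_i\}$ is bounded in $L^\infty(\Omega)$ and tends to $\alpha$ in $L^1(\Omega)$, and $u_i$ is a global minimum of $J_{\alpha_i}$, then a subsequence of $\{u_i\}$ converges locally uniformly in $\Omega$ to a global minimum of $J_\alpha$.*

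PROOF. Since $F(\xi)/|\xi|^p\to+\infty$ as $|\xi|\to+\infty$, the functional is coercive. It is sequentially weakly lower semicontinuous by Fatou's lemma, so minima exist. If $M>0$ and $\ell(M)\ge\|\alpha\|_\infty$, Proposition 2.1 with $\phi\equiv M$ gives $|u|\le M$. Thus $u$ solves (P), and it is continuous by Theorem 2.B(a).

For the last assertion, one $M$ works for all the weights, and $J_{\alpha_i}\to J_\alpha$ uniformly on $\{|u|\le M\}$. So $\{u_i\}$ is a minimizing sequence for $J_\alpha$. It is locally equicontinuous by Theorem 2.B(a), and the conclusion follows. △

Put $\omega(s)=(1+|\ell(s)|)s^p$.

PROPOSITION 2.3. - *Let $U,U'\subseteq\Omega$ be open, with $\overline U\subset U'$, and let $\phi$ be a profile which, within $U$, equals a constant $\tau$ outside a compact subset of $U$. Assume that $\alpha\ge V_\phi$ in $U$ and $|\alpha|\le\ell_0$ in $U'\setminus U$. Let $u$ be a global minimum of $J_\alpha$ such that $u\ge-M$ in $U'\setminus U$, where $M\ge\tau$. Then*
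$$\int_U\Gamma(u^+\wedge\phi,\phi)\,dx+E_{-\alpha}(u^-,U)\le C\omega(M),$$
*where $C$ depends only on $p,\ell_0,U,U'$.*

PROOF. Fix a smooth $\zeta:\Omega\to[0,1]$, equal to $1$ on $U$ and compactly supported in $U'$. Define $\tilde u\in W^{1,p}(\Omega)$ as $u\vee\phi$ in $U$, as $u\vee((\tau+M)\zeta-M)$ in $U'\setminus U$, and as $u$ elsewhere.

At the points of $U'\setminus U$ where $\tilde u\ne u$, both functions lie in $[-M,M]$ and $|\nabla\tilde u|\le2M|\nabla\zeta|$. Therefore $J_\alpha(u)\le J_\alpha(\tilde u)$ yields
$$E_\alpha(u^+,U)+E_{-\alpha}(u^-,U)\le E_\alpha(u^+\vee\phi,U)+C\omega(M).$$
By (2.2) and (2.6),
$$E_\alpha(u^+,U)-E_\alpha(u^+\vee\phi,U)=E_\alpha(u^+\wedge\phi,U)-E_\alpha(\phi,U)\ge\int_U\Gamma(u^+\wedge\phi,\phi)\,dx .$$
The two inequalities give the conclusion. △

We turn to the tools for Theorem 1.1. Put
$$Q_\alpha(w)=\int_\Omega(|\nabla w|^p-\alpha|w|^p)\,dx .$$
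Let $\Lambda$ be the least number such that both $Q_\alpha(w)$ and $Q_{-\alpha}(w)$ are at least $-\Lambda\|w\|_p^p$ for all $w\in W^{1,p}(\Omega)$. Taking $w=1$ shows that $\Lambda\ge0$. We set $K=(1+\Lambda)^{1/p}$. Both numbers are unchanged when $\alpha$ is replaced by $-\alpha$.

The use of lower bounds for both signs of a potential comes from spectral theory; see [4], and [7] for Caccioppoli inequalities for positive solutions under two-sided form bounds. The following version holds for arbitrary non-negative functions, and it is where $\gamma_p$ enters.

PROPOSITION 2.4. - *Let $0<\gamma<\gamma_p$. There is $C=C(p,\gamma)$ such that, if $0\le u\in W^{1,p}(\Omega)$, $\tau>0$, $v=u+\tau$ and $|\theta|\le\gamma$, then*
$$\int_\Omega v^{p\theta-p}|\nabla u|^pdx\le C\Big(\tau^{p\theta-p}\big(Q_\alpha(u)+\Lambda\|u\|_p^p\big)+\Lambda\int_\Omega v^{p\theta}dx\Big).$$

PROOF. For $t\ge0$ and $\epsilon>0$ to be chosen, put
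$$h(t)=\epsilon\tau^{1-\theta}(t+\tau)^\theta,\qquad H(t)=(t^p+h(t)^p)^{1/p},\qquad z(t)=\frac{h(t)}{t+\tau}.$$
Then $z\le\epsilon$ and $|h'|\le\gamma z$, and $h,H$ are Lipschitzian. Adding the lower bounds for $Q_\alpha(H(u))$ and $Q_{-\alpha}(h(u))$, we obtain
$$\int_\Omega\big(1-|H'(u)|^p-|h'(u)|^p\big)|\nabla u|^pdx\le Q_\alpha(u)+\Lambda\|u\|_p^p+2\Lambda\|h(u)\|_p^p .$$
Let $2a=p-1-p\gamma-\gamma^p>0$. It suffices to find $\epsilon=\epsilon(p,\gamma)$ such that
$$1-|H'|^p-|h'|^p\ge az^p. \tag{2.7}$$

By differentiation at $y=0$, there is $y_0>0$ such that
$$(1+\gamma y)^p(1+y)^{1-p}\le1-(\gamma^p+a)y\qquad(0\le y\le y_0).$$
We have $H'=H^{1-p}(t^{p-1}+h^{p-1}h')$. If $h(t)^p\le y_0t^p$, put $y=(h(t)/t)^p\ge z^p$. Then $|H'|^p\le(1+\gamma y)^p(1+y)^{1-p}$, and (2.7) follows. Otherwise, $|H'|\le(1+y_0)^{(1-p)/p}+\epsilon$ and $|h'|\le z\le\epsilon$, so (2.7) holds if $\epsilon$ is small enough. △

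THEOREM 2.1. - *Let $n<n_p$. There are $q>p$ and $C_1,C_2>0$, depending only on $\Omega$ and $p$, such that, for every $\alpha\in L^\infty(\Omega)$ and every non-negative $u\in W^{1,p}(\Omega)$ with $\|u\|_p=1$:*

*(a) if $Q_\alpha(u)\le1$, then $\|u\|_q\le e^{C_1K}$ and $|\{u>0\}|\ge e^{-C_1K}$;*

*(b) if $|\{u=0\}|\ge e^{-C_1K}$, then $Q_\alpha(u)\ge-\Lambda+e^{-C_2K}$.*

PROOF. The assumption means that $1-p/n<\gamma_p$. Choose $\gamma\in]0,\gamma_p[$ with $\gamma>1-p/n$. Then there is $\kappa>1/\gamma$ such that $W^{1,p}(\Omega)$ embeds in $L^{p\kappa}(\Omega)$. Put $q=p\kappa\gamma>p$. Below, $C$ denotes constants depending only on $\Omega$ and $p$.

(a) Proposition 2.4, with $\tau=1$ and $\theta=\gamma$, bounds the $W^{1,p}$ norm of $(1+u)^\gamma$ by $CK$. Hence $\|u\|_q\le CK^{1/\gamma}$. Moreover, $1\le\|u\|_q\,|\{u>0\}|^{1/p-1/q}$ by Hölder's inequality. Since $K\ge1$, both assertions follow.

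(b) We use Moser's iteration [8], keeping track of $K$. Suppose that $Q_\alpha(u)+\Lambda\le\tau^{2p}$ for some $\tau\in]0,1]$. It is enough to prove that $\log(1/\tau)\le CK$.

Put $v=u+\tau$. For $|\theta|\le\gamma$ we have $\tau^{p\theta+p}\le2^p\int_\Omega v^{p\theta}dx$. This follows from $v\ge\tau$ if $\theta\ge0$, and from $\|v\|_p\le2$ and Jensen's inequality if $\theta<0$. So Proposition 2.4 gives $\|\nabla v^\theta\|_p\le C|\theta|K\|v^\theta\|_p$. By the Sobolev-Poincaré inequality,
$$\Big\|v^\theta-\int_\Omega v^\theta dx\Big\|_{p\kappa}\le C_3|\theta|K\|v^\theta\|_p, \tag{2.8}$$
where we may take $C_3\ge1/\gamma$.

Set $N(\theta)=|\theta|^{-1}\log\|v^\theta\|_p$. Since $\log(1+y)\le\sqrt y$, (2.8) implies
$$N(\kappa\theta)\le N(\theta)+\sqrt{C_3K/|\theta|}\qquad(0<|\theta|\le\gamma). \tag{2.9}$$

Let $\theta_0$ be the largest of the numbers $\gamma\kappa^{-i}$, $i\in\mathbf N$, for which $C_3\theta_0K\le1/8$. Then $1/\theta_0\le CK$. If $g$ is either of the functions $v^{\pm\theta_0}$, (2.8) shows that its mean is at least $\frac78\|g\|_p$. By (2.8) again and Chebyshev's inequality, $g\ge\frac12\|g\|_p$ outside a set of measure at most $1/3$. At some point this holds for both functions, whose product is $1$. Hence
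$$N(\theta_0)+N(-\theta_0)\le\frac{\log4}{\theta_0}\le CK .$$

Now sum (2.9) over $\theta=\pm\theta_0,\pm\kappa\theta_0,\dots,\pm\gamma$. The resulting series is geometric, and we get
$$\log\|v\|_q+\log\|1/v\|_q=N(\kappa\gamma)+N(-\kappa\gamma)\le CK .$$
Since $\|v\|_q\ge1$ and $\|1/v\|_q\ge\tau^{-1}e^{-C_1K/q}$, we conclude that $\log(1/\tau)\le CK$. △

## 3. Proof and corollary of Theorem 1.1

Fix $\alpha\in L^\infty(\Omega)$, and suppose that a global minimum $u$ of $J_\alpha$ changes sign. Comparing $u$ with $-u^-$ and with $u^+$, we see that $E_{\pm\alpha}(u^\pm)\le0$. Since $\ell\ge-1$, this gives $Q_{\pm\alpha}(u^\pm)\le\|u^\pm\|_p^p$.

By Theorem 2.1(a), both $\{u>0\}$ and $\{u<0\}$ have measure at least $e^{-C_1K}$. Hence, by Theorem 2.1(b),
$$Q_{\pm\alpha}(u^\pm)\ge(\delta-\Lambda)\|u^\pm\|_p^p,\qquad\text{where }\delta=e^{-C_2K}\le1 .$$
Consequently,
$$0\ge J_\alpha(u)\ge\int_\Omega\Big(F(u)-\frac{\Lambda-\delta}p|u|^p\Big)dx .$$
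As $u\ne0$, this forces $\Lambda-\delta>\ell(0)$. So $\Lambda-\delta=\ell(s)$ for some $s>0$, and (2.4) yields
$$pJ_\alpha(u)\ge-p\,\Gamma(0,s)\ge-(\ell(s)+1)s^p\ge-K^ps^p. \tag{3.1}$$

We now find a function of one sign with smaller energy. By the definition of $\Lambda$, after replacing $(\alpha,u)$ with $(-\alpha,-u)$ if necessary, there is $w\ge0$ such that $\|w\|_p=1$ and $Q_\alpha(w)\le-\Lambda+\delta/4$. Theorem 2.1(a) gives $\|w\|_q\le e^{C_1K}$.

For $y\ge s$ we have $K^p\le2+\ell(s)\le2(1+|\ell(y)|)$. Thus $(S_{c_*})$ gives $\ell(2y)-\ell(y)\le e^{-c_*K/2}$. Iterating, we get, for all $y\ge0$,
$$\ell(y)\le\ell(s)+e^{-c_*K/2}\big(1+\log_2^+(y/s)\big)\le\ell(s)+Ce^{-c_*K/2}\big(1+(y/s)^{q-p}\big).$$

Define $T>0$ by $T^p=4K^p/\delta$. Since $pF(y)\le y^p\ell(y)$, we obtain
$$pJ_\alpha(Tsw)\le(Ts)^p\Big(-\frac{3\delta}4+Ce^{-c_*K/2}\big(1+T^{q-p}e^{qC_1K}\big)\Big).$$
Here $K\ge1$ and $T\le e^{CK}$, and all constants depend only on $\Omega$ and $p$. So we can fix $c_*=c_*(\Omega,p)$ for which the second term in the parentheses is at most $\delta/4$. Then $pJ_\alpha(Tsw)\le-2K^ps^p$, which contradicts (3.1) and the minimality of $u$.

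Thus every global minimum has one sign. We finish with the classical argument of [5]. Suppose that $w_1,w_2$ are distinct non-negative global minima, and put $w=((w_1^p+w_2^p)/2)^{1/p}$. Hölder's inequality gives $2|\nabla w|^p\le|\nabla w_1|^p+|\nabla w_2|^p$, and the function $y\to F(y^{1/p})$ is strictly convex. Therefore $2J_\alpha(w)<J_\alpha(w_1)+J_\alpha(w_2)$, which is impossible. By (2.1), there is also at most one non-positive global minimum. △

COROLLARY 3.1. - *Let $n<n_p$ and $\ell(s)=\epsilon((\log\log(e+s))^p-1)$, with $\epsilon>0$ small enough. Then every convex dense subset of $L^\infty(\Omega)$ contains a weight for which $J_\alpha$ has exactly two global minima, and no bounded weight gives three.*

PROOF. Let $\epsilon\le1$ and $L(s)=\log\log(e+s)$. For $t\ge s$,
$$t\ell'(t)\le\epsilon pL(t)^{p-1}e^{-L(t)}\le C\epsilon e^{-L(s)/2}.$$
Hence $\ell(2s)-\ell(s)\le C\epsilon e^{-L(s)/2}$. On the other hand, $(1+|\ell(s)|)^{1/p}\le2+\epsilon^{1/p}L(s)$. So $(S_{c_*})$ holds for all $s>0$ when $C\epsilon\le e^{-2c_*}$ and $c_*\epsilon^{1/p}\le1/2$, and Theorem 1.1 applies.

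Since $\ell(0)<0$, the function $F$ is not quasi-convex. The existence of a weight with two global minima is therefore given by Theorem 1.2 of [10]. △

REMARK 3.1. - If $(S_c)$ holds for all large $s$, then $\ell(s)=O((\log\log s)^p)$. Indeed, for large $i$, the numbers $y_i=1+\ell(2^i)$ satisfy $y_{i+1}-y_i\le\exp(-cy_i^{1/p})\le1$. By the mean value theorem, the sequence $\exp(cy_i^{1/p})$ has bounded increments. Hence $y_i=O((\log i)^p)$.

## 4. Proof of Theorem 1.2

We build a family of weights indexed by $[0,1]^k$, in which the $j$-th parameter switches on a positive region of the minima inside a ball $B_j$. Theorem 2.A then produces a weight at which $k+1$ different sign patterns coexist.

*Step 1: the weights.* Fix points $x_1,\dots,x_k$ and $r>0$ such that the closed balls with centres $x_j$ and radius $9r$ are disjoint and contained in $\Omega$. Put $d_j(x)=|x-x_j|$, $d=\min_jd_j$, and
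$$P_j=\{d_j<2r\},\quad S_j=\{4r<d_j<8r\},\quad R_j=\{5r<d_j<7r\},\quad B_j=\{d_j\le6r\}.$$
Let $P,S,R$ be the unions of the $P_j,S_j,R_j$ respectively.

Choose $C^1$ functions $\chi,\chi_0$ of $d$, with values in $[0,1]$, as follows. The function $\chi$ is compactly supported in $P$ and equals $1$ on $\{d\le r\}$. The function $\chi_0$ is compactly supported in $S$ and equals $1$ on $R$. On each transition interval, we take the radial derivative to be a multiple of the $1/(p-1)$-th power of a tent function. Then $e^\chi$ and $e^{\chi_0}$ are profiles.

Whenever $e^\Theta$ is a profile and $a,\sigma>0$, so is $ae^{\sigma\Theta}$, and
$$W_{ae^{\sigma\Theta}}=\sigma^{p-1}\Delta_p\Theta+(p-1)\sigma^p|\nabla\Theta|^p. \tag{4.1}$$

Our data, to be chosen later, are numbers $0<\tau<A$ and a profile $\phi$ equal to $\tau$ outside a compact subset of $P$. Put $\phi_0=\tau(A/\tau)^{\chi_0}$ and, for $t\in[0,1]^k$,
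$$\alpha_t=\begin{cases}t_jV_\phi+(1-t_j)\min\{V_\phi,-\ell_0\}&\text{in }P_j,\\ -\max\{V_{\phi_0},\ell_0\}&\text{in }S,\\ -\ell_0&\text{elsewhere.}\end{cases}$$
Write $m_j(u)=\max_{B_j}u$. We shall arrange that, for all $t$ and $j$, every global minimum $u$ of $J_{\alpha_t}$ satisfies:

$(b_1)$ $u<0$ on $\partial B_j$, and $m_j(u)\ne0$;

$(b_2)$ $m_j(u)<0$ if $t_j=0$;

$(b_3)$ $m_j(u)>0$ if $t_j=1$.

*Step 2: separation of the balls.* We claim that there is $C_4>1$, independent of $\tau,A,\phi$, such that $(b_1)$ and $(b_2)$ hold whenever
$$A\ge C_4\tau,\qquad\Gamma(A/4,A)\ge C_4\,\omega(\tau). \tag{4.2}$$

Since $\alpha_t\le V_\phi$ in $\Omega$, Proposition 2.1 gives $u\le\tau$ outside $P$. Apply Proposition 2.3 to $-u,-\alpha_t,\phi_0$, with $U=S_j$, $U'=\{3r<d_j<9r\}$ and $M=\tau$. As $E_{\alpha_t}(u^+,S_j)\ge0$ by (2.3), we obtain
$$|R_j\cap\{u>-A/4\}|\;\Gamma(A/4,A)\le C\omega(\tau).$$
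For $C_4$ large, it follows that $u\le-A/4$ on at least half of each component of $R_j$ (there are two components if $n=1$).

In $R_j$ we have $\alpha_t=-\max\{\ell(A),\ell_0\}$. So the right-hand side of (P) is non-positive on $R_j\cap\{u\ge-A\}$. Test (P) with $\eta\min\{1,i(u+A)^+\}$, where $0\le\eta\in C_0^\infty(R_j)$, and let $i\to\infty$. This shows that the non-negative function $z=\tau-(u\vee(-A))$ satisfies $\Delta_pz\le0$ in $R_j$. By Theorem 2.B(c), $z\ge c_HA/4$ on $\partial B_j$. Hence $u<0$ on $\partial B_j$, provided $C_4>4/c_H$.

If $m_j(u)=0$, Theorem 2.B(b), applied to $-u$, would give $u\equiv0$ in $B_j$. This is impossible, so $(b_1)$ holds.

If $t_j=0$, then $\alpha_t\le-\ell_0$ in $B_j$. By (2.3), replacing $u$ with $-u^-$ in $B_j$ lowers the energy unless $u^+=0$ there. Together with $(b_1)$, this proves $(b_2)$.

We also record what a failure of $(b_3)$ would imply. Suppose that $t_j=1$ and $m_j(u)\le0$, and that $u\ge-M$ on $\{2r\le d_j<3r\}$ for some $M\ge\tau$. Proposition 2.3, with $U=P_j$ and $U'=\{d_j<3r\}$, then gives
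$$\int_{P_j}\Gamma(0,\phi)\,dx+E_{-\alpha_t}(u^-,P_j)\le C_5\,\omega(M), \tag{4.3}$$
where $C_5$ does not depend on $\tau,A,\phi,M$.

*Step 3: the data under assumption (i).* Take $A=1$ and fix $\tau$ so small that (4.2) holds. Put $\sigma=n/p$ and $\gamma=1-p/n$. By (i), $\gamma\ge\gamma_p$, that is,
$$p-1-p\gamma\le\gamma^p. \tag{4.4}$$

For $0<\rho<r$, let $b$ be the continuous function which equals $1$ on $[\rho,r]$, vanishes outside $[\rho/2,3r/2]$, and is affine on the two remaining intervals. For $M\ge1$, set
$$\Theta(x)=\int_{d(x)}^{+\infty}b(s)^{1/(p-1)}\frac{ds}s,\qquad\phi=\tau e^{\sigma\Theta},\qquad\phi_1=Me^{\gamma\sigma\Theta}.$$
Both $\phi$ and $\phi_1$ are profiles. Since $n-p=p\gamma\sigma$, we have
$$|\nabla\Theta|^p\le\frac{b(d)}{d^p},\qquad\Delta_p\Theta=-\frac{b'(d)}{d^{p-1}}-(n-p)\frac{b(d)}{d^p}\le\frac2{r^p}-p\gamma\sigma\frac{b(d)}{d^p}.$$
So, by (4.1),
$$W_\phi\le\sigma^p(p-1-p\gamma)\frac{b(d)}{d^p}+C_6,\qquad W_{\phi_1}\le-\sigma^p\gamma^p\frac{b(d)}{d^p}+C_6,$$
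with $C_6=2\sigma^{p-1}r^{-p}$. In view of (4.4), it follows that $W_\phi^++W_{\phi_1}\le2C_6$.

Fix $M\ge1$, independently of $\rho$, so that $\ell(M)\ge\ell_0+2C_6+\|V_{\phi_0}\|_\infty$. In $P$ we have $-\alpha_t\le\ell_0+W_\phi^+$, and outside $P$ we have $W_{\phi_1}=0$. Therefore
$$-\alpha_t\le\ell(M)-W_{\phi_1}\le V_{\phi_1}\quad\text{in }\Omega .$$
Proposition 2.1 now gives $u\ge-M$ outside $P$. Moreover, by (2.5) and (2.4),
$$E_{-\alpha_t}(u^-,P_j)\ge\int_{P_j}\Big(F(u^-)-\frac{\ell(M)}p(u^-)^p\Big)dx\ge-\Gamma(0,M).$$
Thus (4.3) would bound $\int_{P_j}\Gamma(0,\phi)\,dx$ by $C_5\omega(M)+\Gamma(0,M)$, a number independent of $\rho$.

On the other hand, on $\{\rho<d_j<r\}$ we have $\phi=a\,d_j^{-n/p}$, with $a>0$ independent of $\rho$. Also, $p\,\Gamma(0,y)\ge(y/2)^p(\ell(y)-\ell(y/2))$. Put $y_0=ar^{-n/p}$ and $y_1=a\rho^{-n/p}$. In polar coordinates, with a constant $a'>0$ independent of $\rho$,
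$$\int_{P_j}\Gamma(0,\phi)\,dx\ge a'\int_{y_0}^{y_1}\frac{\ell(y)-\ell(y/2)}y\,dy=a'\left(\int_{y_1/2}^{y_1}\frac{\ell(y)}y\,dy-\int_{y_0/2}^{y_0}\frac{\ell(y)}y\,dy\right).$$
Since $\ell(y)\to+\infty$, the right-hand side tends to $+\infty$ as $\rho\to0$. Hence $(b_3)$ holds for small $\rho$.

*Step 4: the data under assumption (ii).* By (4.1), there is $C_7>0$ such that $W_{e^{\sigma\chi}}$ and $W_{e^{\sigma\chi_0}}$ are at most $C_7\sigma^p$ for all $\sigma\ge1$. For large $\tau$, define $\sigma\ge1$, $A$ and $\phi$ by
$$C_7\sigma^p=\ell(\tau)-\ell_0,\qquad A=\tau e^\sigma,\qquad\phi=\tau e^{\sigma\chi}.$$
Then $V_\phi\ge\ell_0$ and $V_{\phi_0}\ge\ell_0$. It follows that $-\alpha_t\le V_{\phi_0}$ in $\Omega$, so $u\ge-\tau$ outside $S$.

If $t_j=1$, then $E_{-\alpha_t}(u^-,P_j)\ge0$ by (2.3). Hence (4.3), with $M=\tau$, would give
$$|\{d_j\le r\}|\;\Gamma(A/4,A)\le C_5\,\omega(\tau).$$
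Since $A/\tau\to+\infty$ as $\tau\to+\infty$, we can secure both (4.2) and $(b_3)$ once we know that
$$\limsup_{\tau\to+\infty}\frac{\Gamma(A/4,A)}{\omega(\tau)}=+\infty .$$

Suppose that this is false. As $\Gamma(A/4,A)\ge(A/4)^p(\ell(A)-\ell(A/2))$, we then have, for all large $\tau$,
$$\ell(A)-\ell(A/2)\le C\sigma^pe^{-p\sigma}\le e^{-\sigma}. \tag{4.5}$$
The number $A$ depends continuously on $\tau$ and takes all large values. So $\ell(2s)-\ell(s)\le1$ for all large $s$. Consequently, for large $\tau$,
$$1+\ell(A)\le2+\ell(\tau)+\frac\sigma{\log2}\le C\sigma^p .$$
Inserting this in (4.5) gives $(S_c)$ for some $c>0$ and all large $s$, contrary to (ii).

*Step 5: conclusion.* Fix data for which $(b_1)$-$(b_3)$ hold. For either kind of $Y$, each element of $L^\infty(\Omega)$ is the $L^1$ limit of a uniformly bounded sequence in $Y$. Approximate in this way the weights at the vertices of $[0,1]^k$, and interpolate multilinearly.

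Since $Y$ is convex and $\alpha_t$ is affine in $t$, we obtain continuous families $t\to\alpha_t^i\in Y$. They are uniformly bounded and tend to $\alpha_t$ in $L^1(\Omega)$, uniformly in $t$.

For large $i$, the properties $(b_1)$-$(b_3)$ hold also for the global minima of $J_{\alpha_t^i}$. Otherwise, Proposition 2.2 would give, in the limit, a parameter $t$ and a global minimum of $J_{\alpha_t}$ violating one of them. Fix such an $i$.

For $e\in\{-1,1\}^k$, let $Z_e$ be the set of those $t$ for which $J_{\alpha_t^i}$ has a global minimum $u$ with $e_jm_j(u)\ge0$ for all $j$. By Proposition 2.2, these sets are closed and cover the cube. By $(b_2)$ and $(b_3)$, none of them meets two opposite faces. So, by Theorem 2.A, some $t$ belongs to $k+1$ of them.

Since no $m_j$ vanishes, the corresponding global minima of $J_{\alpha_t^i}$ are pairwise distinct. All of them are negative on $\partial B_1$, and at least $k$ of them are positive somewhere. △

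By Proposition 2.2, the global minima of $J_\alpha$ are exactly the bounded weak solutions of (P) of least energy. The two main theorems therefore have the following consequence for the Neumann problem.

THEOREM 4.1. - *The following assertions are equivalent:*

*$(a_1)$ $n<n_p$;*

*$(a_2)$ for some $\ell\in\mathcal L$, problem (P) has at most two bounded weak solutions of least energy for every $\alpha\in L^\infty(\Omega)$;*

*$(a_3)$ for some $\ell\in\mathcal L$, the number of such solutions stays bounded as $\alpha$ runs over $C_0^\infty(\Omega)$.*

*In particular, for the equation $-\Delta u=\alpha(x)|u|-\ell(|u|)u$, they hold if and only if $n\le3$.*

PROOF. Corollary 3.1 shows that $(a_1)$ implies $(a_2)$, which plainly implies $(a_3)$. If $(a_1)$ fails, then $(a_3)$ fails by Theorem 1.2. The last assertion follows from $3<n_2<4$. △

## References

[1] W. ALLEGRETTO and Y. X. HUANG, *A Picone's identity for the p-Laplacian and applications*, Nonlinear Anal., **32** (1998), 819-830.

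[2] D. BONHEURE, J. M. GOMES and P. HABETS, *Multiple positive solutions of superlinear elliptic problems with sign-changing weight*, J. Differential Equations, **214** (2005), 36-64.

[3] H. BREZIS and L. OSWALD, *Remarks on sublinear elliptic equations*, Nonlinear Anal., **10** (1986), 55-64.

[4] D. DAMANIK, R. KILLIP and B. SIMON, *Schrödinger operators with few bound states*, Comm. Math. Phys., **258** (2005), 741-750.

[5] J. I. DÍAZ and J. E. SAÁ, *Existence et unicité de solutions positives pour certaines équations elliptiques quasilinéaires*, C. R. Acad. Sci. Paris, Série I, **305** (1987), 521-524.

[6] W. HUREWICZ and H. WALLMAN, *Dimension Theory*, Princeton University Press, 1941.

[7] B. J. JAYE, V. G. MAZ'YA and I. E. VERBITSKY, *Quasilinear elliptic equations and weighted Sobolev-Poincaré inequalities with distributional weights*, Adv. Math., **232** (2013), 513-542.

[8] J. MOSER, *On Harnack's theorem for elliptic differential equations*, Comm. Pure Appl. Math., **14** (1961), 577-591.

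[9] B. RICCERI, *On a minimax theorem: an improvement, a new proof and an overview of its applications*, Minimax Theory Appl., **2** (2017), 99-152.

[10] B. RICCERI, *Miscellaneous applications of certain minimax theorems II*, arXiv:1810.08957.

[11] B. RICCERI, *A class of functionals possessing multiple global minima*, arXiv:2011.12347.

[12] B. RICCERI, *A more complete version of a minimax theorem*, arXiv:2104.00069.

[13] B. RUF, *Singularity theory and the geometry of a nonlinear elliptic equation*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), **17** (1990), 1-33.

[14] J. SERRIN, *Local behavior of solutions of quasi-linear equations*, Acta Math., **111** (1964), 247-302.

[15] N. S. TRUDINGER, *On Harnack type inequalities and their application to quasilinear elliptic equations*, Comm. Pure Appl. Math., **20** (1967), 721-747.
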